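# Decentralized Measurement Feedback Stabilization via an Averaging Formula: A Short Proof of a Theorem of Xu and Ugrinovskii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ugrinovskii proved that an interconnected control-affine system with an output control vector Lyapunov function (OCVLF) on a closed ball is locally stabilizable by decentralized output feedback, each feedback law being smooth away from zero output. This note gives a short, self-contained proof. Each feedback law is written as a quotient of two integrals and checked directly, with no covering, partition of unity or selection theorem. The system data need only be continuous. Stability refers to all absolutely continuous closed-loop solutions that exist. Under the small control property, the same formula gives a controller that is continuous on the attainable outputs, so solutions exist near the origin. An example shows that an OCVLF alone does not guarantee their existence.

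## 1. Introduction

Vector Lyapunov functions [2, 7] reduce the stability of an interconnected system to one differential inequality per subsystem and the stability of a comparison system. Nersesov and Haddad [10] used them to design state feedback. Xu and Ugrinovskii [16] considered subsystems that measure only their own outputs, and introduced the OCVLF for this purpose. Their main result, [16, Theorem 4], states that an OCVLF yields a decentralized stabilizing controller.

Their proof follows the covering method of Artstein [1], which Tsinias and Kalouptsidis [14] had adapted to output feedback. A compactness lemma shows that an input admissible at one output remains admissible on a ball of outputs. Lindelöf's theorem selects countably many balls, a smooth partition of unity combines the inputs, and a quoted comparison principle gives stability. We know of no other proof of the theorem in the literature. The related state feedback theorem of Karafyllis and Jiang [5] also uses partitions of unity.

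For state feedback, Sontag [13] replaced the covering method by a formula. Mestres, Cortés and Sontag [8] handle any finite number of affine input constraints by minimizing a convex function. The work closest to this note is that of Ong and Cortés [12] and of Ong, Cohen, Ames and Cortés [11]. They take a weighted centroid of the admissible inputs, for instance with a Gaussian weight, and prove smoothness for several classes of finitely many constraints. These constructions all inherit their smoothness from the constraints. An OCVLF imposes one constraint for every state compatible with the measurement, with coefficients that are merely continuous. The Gaussian centroid can then fail to be differentiable, even for polynomial data (Example 1).

The contribution of this note is a proof of [16, Theorem 4] by a formula. We borrow the centroid idea from [11, 12], but average over pairs consisting of an input and a trial output. The system enters the weight through one continuous function of that pair, and this function is never differentiated. Positivity of the denominator, smoothness and the Lyapunov inequality then take a few lines each. The same lemma gives the continuous feedback result [16, Theorem 5]. We also prove the comparison inequality, so the argument uses no result from the works cited above.

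Section 2 states the problem and Section 3 contains the proofs. Section 4 gives two examples, on which the proofs do not depend, and Section 5 concludes.

*Notation.* The Euclidean norm is $\|\cdot\|$, and smooth means $C^\infty$. For vectors, the order $\preceq$ and the positive part $z^+$ are taken componentwise, and $\mathbb R^N_+=\{z: 0\preceq z\}$. A map $\Lambda:\mathbb R^N_+\to\mathbb R^N$ is *quasimonotone* if $z\preceq z'$ and $z_i=z_i'$ imply $\Lambda_i(z)\le\Lambda_i(z')$. Lie derivatives are written $L_fV$. We put
$$
\theta(s)=e^{-1/s}\quad(s>0),\qquad \theta(s)=0\quad(s\le 0).
$$
This function is smooth, and it and each of its derivatives are bounded on $\mathbb R$.

## 2. Problem Formulation

The system consists of $N$ coupled subsystems
$$
\dot x_i=f_i(x)+g_i(x)u_i,\qquad y_i=h_i(x_i),\qquad i=1,\dots,N, \tag{1}
$$
where $x=(x_1,\dots,x_N)$, $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_i\in\mathbb R^{l_i}$. Throughout, $f_i,g_i,h_i$ are continuous, $f_i(0)=0$ and $h_i(0)=0$. This includes the smooth systems of [16]. Fix $\rho>0$ and let $S_\rho=\{x:\|x\|\le\rho\}$.

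A *solution* of a closed-loop system is a locally absolutely continuous function on an interval $[0,T)$, $0<T\le\infty$, that satisfies the equation almost everywhere. The origin is *asymptotically stable* if for every $\varepsilon>0$ there is $\delta>0$ such that every solution with $\|x(0)\|<\delta$ satisfies $\|x(t)\|<\varepsilon$ on $[0,T)$, and tends to $0$ if $T=\infty$.

**Problem 1.** Find feedback laws $u_i=\Gamma_i(y_i)$, $i=1,\dots,N$, that make the origin of (1) asymptotically stable.

**Remark 1.** As in [16], stability is local and $\Gamma_i$ may be discontinuous at $y_i=0$. That paper does not specify a notion of solution for the resulting discontinuous system. The notion above includes classical solutions and does not assume uniqueness. Example 2 shows that existence of such solutions from all small initial states cannot be added to the conclusion of the main theorem, whichever controller is used.

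## 3. Decentralized Stabilization by Measurement Feedback

### 3.1. Preliminaries

Let $K_i=\{h_i(x_i):x\in S_\rho\}$ be the set of attainable outputs of subsystem $i$, and let
$$
\widetilde K_i(y_i)=\{x\in S_\rho: h_i(x_i)=y_i\}.
$$

**Definition 1** ([16, Definition 2]). Let $V=(V_1,\dots,V_N):S_\rho\to\mathbb R^N_+$ be continuously differentiable. Let $\Lambda:\mathbb R^N_+\to\mathbb R^N$ be locally Lipschitz and quasimonotone, with $\Lambda(0)=0$. Put
$$
F_i(x,v)=L_{f_i}V_i(x)+L_{g_i}V_i(x)\,v-\Lambda_i(V(x)),\qquad x\in S_\rho,\ v\in\mathbb R^{m_i}.
$$
Then $\{V,\Lambda,S_\rho\}$ is an *OCVLF triple* for (1) if the following hold for each $i$.

- (i) $V_i$ is a positive definite function of $x_i$.
- (ii) For every $y_i\ne0$ there is $v$ such that $F_i(x,v)<0$ for all $x\in\widetilde K_i(y_i)$.
- (iii) $F_i(x,0)<0$ for all $x\in\widetilde K_i(0)\setminus\{0\}$.
- (iv) The origin is asymptotically stable for the system $\dot z=\Lambda(z)$ on $\mathbb R^N_+$.

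**Remark 2.** Condition (ii) is vacuous for $y_i\notin K_i$, so it agrees with the condition in [16]. The codomain of $\Lambda$ is printed there as $\mathbb R^N_+$. We allow $\mathbb R^N$, as condition (iv) and the examples of [16] require. The orthant in (iv) is forward invariant, since $\Lambda_i(z)\ge\Lambda_i(0)=0$ when $z_i=0$.

We now define the feedback. Fix $i$ and a continuous function $F:S_\rho\times\mathbb R^{m_i}\to\mathbb R$. In the main theorem, $F$ will be $F_i$. For $y_i,\eta\in\mathbb R^{l_i}$ and $v\in\mathbb R^{m_i}$, put
$$
r(\eta,v)=\min_{x\in S_\rho}\ \max\big\{\|h_i(x_i)-\eta\|^2,\ -F(x,v)\big\}, \tag{2}
$$
$$
w(y_i,\eta,v)=\theta\big(r(\eta,v)-\|y_i-\eta\|^2\big)\,e^{-\|\eta\|^2-\|v\|^2}. \tag{3}
$$
Both functions are continuous, because $S_\rho$ is compact. With integrals over $\mathbb R^{l_i}\times\mathbb R^{m_i}$, define
$$
\Gamma_i(y_i)=\frac{\iint v\,w(y_i,\eta,v)\,d\eta\,dv}{\iint w(y_i,\eta,v)\,d\eta\,dv}\quad(y_i\ne0),\qquad \Gamma_i(0)=0. \tag{4}
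$$

**Lemma 1.** *Let $F$ be continuous, and convex in $v$. Suppose that for every $y_i\neq0$ there is $v^\star$ with $F(\cdot,v^\star)<0$ on $\widetilde K_i(y_i)$. Then $\Gamma_i$ is well defined, it is smooth on $\mathbb R^{l_i}\setminus\{0\}$, and*
$$
F\big(x,\Gamma_i(h_i(x_i))\big)<0\qquad\text{for all } x\in S_\rho \text{ with } h_i(x_i)\neq0. \tag{5}
$$

**Proof.** *Both integrals are smooth.* The function $r$ does not depend on $y_i$, and the derivatives of $\theta$ are bounded. Hence each derivative of $w$ of order $k\ge0$ in $y_i$ is bounded in absolute value by
$$
C_k(1+\|y_i-\eta\|)^k\,e^{-\|\eta\|^2-\|v\|^2}.
$$
So both integrals in (4) converge and may be differentiated under the integral sign any number of times.

*The denominator is positive.* Let $y_i\ne0$ and take $v^\star$ from the hypothesis. At each $x\in S_\rho$, either $\|h_i(x_i)-y_i\|^2>0$ or $-F(x,v^\star)>0$. The minimum in (2) is attained, so $r(y_i,v^\star)>0$. The continuous nonnegative integrand is therefore positive at $(\eta,v)=(y_i,v^\star)$.

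*The inequality holds.* Let $x\in S_\rho$ and $y_i=h_i(x_i)\ne0$. Wherever $w(y_i,\eta,v)>0$, (3) and (2) give
$$
\|y_i-\eta\|^2<r(\eta,v)\le\max\big\{\|y_i-\eta\|^2,\ -F(x,v)\big\},
$$
which forces $F(x,v)<0$. By Jensen's inequality, which is just linearity of the integral when $F$ is affine in $v$,
$$
F(x,\Gamma_i(y_i))\le\frac{\iint F(x,v)\,w\,d\eta\,dv}{\iint w\,d\eta\,dv}<0. \qquad\square
$$

The second lemma is the classical comparison inequality going back to Müller [9] and Kamke [4]; see [15] for the Carathéodory setting. We include the standard positive-part argument because the version quoted in [16, Lemma 1] assumes a $C^1$ vector field, which the closed loop need not have.

**Lemma 2.** *Let $\Lambda$ be locally Lipschitz and quasimonotone. Let $p,z:[0,\tau]\to\mathbb R^N_+$ be absolutely continuous, with $p(0)=z(0)$. If $\dot p\preceq\Lambda(p)$ and $\dot z=\Lambda(z)$ almost everywhere, then $p\preceq z$ on $[0,\tau]$.*

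**Proof.** Put $d=(p-z)^+$, and let $L$ be a Lipschitz constant of $\Lambda$ on a compact set containing the values of $z$ and $z+d$. If $d_i>0$, then $p\preceq z+d$ with equality in coordinate $i$, so $\Lambda_i(p)\le\Lambda_i(z+d)$. Thus, almost everywhere,
$$
\tfrac12\tfrac{d}{dt}\|d\|^2=d^\top(\dot p-\dot z)\le d^\top\big(\Lambda(z+d)-\Lambda(z)\big)\le L\|d\|^2 .
$$
Hence $e^{-2Lt}\|d(t)\|^2$ is nonincreasing. It vanishes at $t=0$, so $d\equiv0$. $\square$

### 3.2. Stabilization from an OCVLF

The following statement contains [16, Theorem 4].

**Theorem 3.** *Let $\{V,\Lambda,S_\rho\}$ be an OCVLF triple for (1), and define each $\Gamma_i$ by (2)–(4) with $F=F_i$. Then $\Gamma_i$ is smooth on $\mathbb R^{l_i}\setminus\{0\}$,*
$$
L_{f_i}V_i(x)+L_{g_i}V_i(x)\,\Gamma_i(h_i(x_i))<\Lambda_i(V(x))\qquad\text{for all }x\in S_\rho\setminus\{0\}, \tag{6}
$$
*and the controller $u_i=\Gamma_i(y_i)$ makes the origin asymptotically stable in the sense of Section 2.*

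**Proof.** The function $F_i$ is continuous and affine in $v$. By (ii), Lemma 1 gives smoothness, and it gives (6) when $h_i(x_i)\ne0$. When $h_i(x_i)=0$, inequality (6) is condition (iii). At $x=0$ both sides of (6) vanish.

Let $x(\cdot)$ be a closed-loop solution starting in $S_\rho$, and let $z$ solve $\dot z=\Lambda(z)$ with $z(0)=V(x(0))$. By (6), Lemma 2 applies to $p(t)=V(x(t))$. As long as both solutions are defined and $x$ stays in $S_\rho$, we obtain
$$
0\preceq V(x(t))\preceq z(t),\qquad\text{hence}\qquad\|V(x(t))\|\le\|z(t)\|. \tag{7}
$$

For $0<\varepsilon<\rho$, put $c(\varepsilon)=\min\{\|V(x)\|:\varepsilon\le\|x\|\le\rho\}$, which is positive by (i). By (iv) and the continuity of $V$, there is $\delta\in(0,\varepsilon)$ such that, whenever $\|x(0)\|<\delta$, the solution $z$ exists for all $t\ge0$, satisfies $\|z(t)\|<c(\varepsilon)$, and tends to $0$. Then $\|x(t)\|$ never reaches $\varepsilon$, since (7) would fail at the first such time.

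If $x$ is defined on $[0,\infty)$, then (7) gives $V(x(t))\to0$. Since $c(\varepsilon')>0$ for every $\varepsilon'\in(0,\rho)$, it follows that $x(t)\to0$. $\square$

**Remark 3.** Inequality (6) is the pointwise conclusion obtained in [16, Eq. (14)]. The covering proof of it can be shortened: the outputs at which a fixed input $v$ fails form the image of the compact set $\{F_i(\cdot,v)\ge0\}$, so their complement is open. That proof still needs a smooth partition of unity on a set that is in general noncompact. The usual construction involves an exhaustion by compact sets, a locally finite refinement and subordinate bump functions [6, Chapter 2]. Lemma 1 needs none of these steps, because it uses all pairs $(\eta,v)$ at once.

Superposing bump functions with rapidly decaying coefficients is a familiar device from the proof that every closed set is the zero set of a smooth function [6, Chapter 2]. The function (2) is a variant of the Moreau envelope [3], with a maximum in place of a sum.

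To obtain continuity at zero output, we only change the function $F$.

**Definition 2** ([16, Definition 3]). An OCVLF triple has the *small control property* if there are continuous positive definite functions $\mu_i$ such that, for every $y_i\in K_i\setminus\{0\}$, the input $v$ in condition (ii) can be chosen with $\|v\|<\mu_i(y_i)$.

**Theorem 4** (cf. [16, Theorem 5]). *Suppose that (1) has an OCVLF triple with the small control property. Define each $\Gamma_i$ by (2)–(4) with*
$$
F(x,v)=\max\big\{F_i(x,v),\ \|v\|-\mu_i(h_i(x_i))\big\}.
$$
*Then the conclusions of Theorem 3 hold, and the restriction of $\Gamma_i$ to $K_i$ is continuous. From every sufficiently small initial state a solution exists, and every such solution extends to $[0,\infty)$.*

**Proof.** This $F$ is continuous and convex in $v$, and Definition 2 supplies the remaining hypothesis of Lemma 1. Inequality (5) now gives both (6) for $h_i(x_i)\ne0$ and
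$$
\|\Gamma_i(y_i)\|<\mu_i(y_i),\qquad y_i\in K_i\setminus\{0\}.
$$
The proof of Theorem 3 applies unchanged, and the last bound gives continuity at $0$ on $K_i$. The closed-loop vector field is thus continuous on $S_\rho$, so Peano's theorem provides solutions. Those starting near $0$ stay in a compact subset of the interior of $S_\rho$, and hence extend to $[0,\infty)$. $\square$

## 4. Examples

The first example explains why (4) averages over $\eta$ as well as $v$. The second justifies Remark 1. In both, $N=1$, the state is $x=(\xi,y)\in\mathbb R^2$, the output is $y$, and
$$
V=\tfrac12(\xi^2+y^2),\qquad\Lambda(z)=-z,\qquad\rho=1 .
$$
Conditions (i) and (iv) are immediate.

**Example 1.** For the system $\dot\xi=-\xi+\xi y$, $\dot y=u$, we have
$$
F_1(x,v)=(y-\tfrac12)\xi^2+\tfrac12y^2+yv,
$$
so (ii) and (iii) hold. For $0<y<1$, maximizing over $\xi^2\le 1-y^2$ shows that the inputs satisfying (ii) form the interval $(-\infty,\beta(y))$, where
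$$
\beta(y)=-\frac y2-\frac{(y-\frac12)^+(1-y^2)}{y}.
$$
At $y=\frac12$, the one-sided derivatives of $\beta$ are $-\frac12$ and $-2$.

The centroid $M(b)$ of $(-\infty,b)$ for the weight $e^{-v^2}$ is smooth in $b$, and
$$
M'(b)=\frac{(b-M(b))\,e^{-b^2}}{\int_{-\infty}^b e^{-v^2}\,dv}>0 .
$$
The Gaussian centroid $M(\beta(y))$ of the admissible inputs is therefore not differentiable at $y=\frac12$. The feedback (4) is smooth there, by Theorem 3.

**Example 2.** Consider
$$
\dot\xi=-\xi,\qquad \dot y=y+\xi^3+(\xi^2+y^2)u .
$$
For $x\in S_1$ with $y\ne0$, we have $F_1(x,-2/y)=-\frac52\xi^2-\frac12y^2+\xi^3y<0$. For $y=0$, we have $F_1(x,0)=-\frac12\xi^2$. Hence $\{V,\Lambda,S_1\}$ is an OCVLF triple.

Let $\Gamma$ be any feedback that is smooth for $y\ne0$ and solves Problem 1. On the invariant line $\xi=0$, the closed loop is $\dot y=y(1+y\Gamma(y))$. Attractivity excludes small nonzero equilibria, so $1+y\Gamma(y)$ has constant sign on each side of $0$ near $0$. Stability forces both signs to be negative. Thus $y\Gamma(y)<-1$ for all small $y\ne0$.

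Suppose a solution starts at $(\xi_0,0)$ with $0<|\xi_0|<1$. For almost every small $t$, either $y(t)=0$ or
$$
y\dot y=y^2+\xi^3y+(\xi^2+y^2)\,y\Gamma(y)<-\xi^2(1-\xi y)\le0 .
$$
So $y^2$ is nonincreasing, and $y\equiv0$ on an initial interval. The equation for $y$ then gives $\xi_0e^{-t}=-\Gamma(0)$ almost everywhere on that interval, which is impossible. No solution in the sense of Section 2 starts at $(\xi_0,0)$, whatever the value of $\Gamma(0)$.

## 5. Conclusion

The local stabilization theorem of Xu and Ugrinovskii, and its continuous version under the small control property, follow from the formula (4) and a short comparison estimate. The formula is explicit, but evaluating (2) requires a global minimization over $S_\rho$, and we make no claim about numerical efficiency.
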